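# When Does the Linearization Error Limit the Feasibility of Learned Optimal Power Flow Pursuit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the safe gradient flow for the AC optimal power flow (OPF) problem in the form emulated by neural networks, where constraints are measured and a constant matrix replaces the power flow Jacobian. The available bound on the constraint violation contains twice the linearization error, a term that does not decrease with the barrier gain $\beta$. We ask whether this term is real. For overvoltages we remove it, leaving the measurement error plus $O(1/\beta)$, however large the linearization error is. The result requires nonnegative sensitivities known up to positive factors, a least setpoint that clears the overvoltage, and no current limits. If lower voltage limits are also imposed, the measurement error must be small and the two limits must not be reached simultaneously. For arbitrary limits, we remove the term under a small-gain condition with a sharp threshold. Two feeders with exact AC equations and exact impedance data delimit these results. On three nodes, a violation of the order of the linearization error occurs for every $\beta$. On a uniform line, violations of order $1/\beta$ recur forever, although the Jacobian error is exponentially small in the number of nodes.

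## I. Introduction

This work concerns feedback controllers that steer distributed energy resources (DERs) toward solutions of the AC OPF while respecting operating limits during the transient. Ajeyemi, Chen, Colot, Cortés, and Dall'Anese [1] train a neural network to emulate the quadratic program (QP) of the safe gradient flow [2], built on a constant sensitivity matrix $\Gamma$. They bound the voltage violation by

$$\epsilon_n+2E_v+\beta^{-1}\|\Gamma\|\,\epsilon^{\sf NN},\tag{1}$$

where $\epsilon_n$, $E_v$, and $\epsilon^{\sf NN}$ are the measurement, linearization, and training errors [1, Prop. V.3]. In their study $E_v\approx10^{-2}$ p.u. dominates, and the resulting tightening consumes about a fifth of the voltage band. Neither better training nor a larger gain reduces this term. We investigate whether it reflects the behavior of the controller or only its analysis.

*Prior work.* Practical invariance of the feedback-based safe gradient flow was established in [3] and refined to (1) in [1]. For a related discrete-time method, the violation vanishes with the step size when the Jacobian is exact [4]. With inexact models, constraint adaptation guarantees feasibility upon convergence [5], and [6] certifies convergence through matrix inequalities when output limits are penalized. Experiments show that even an all-ones sensitivity matrix can regulate voltages [7].

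Input-to-state safety [8] converts a bounded disturbance into a violation that decreases with the gain. Here, however, the disturbance is proportional to the control action, which can itself grow with the gain. Robust designs [9], [10] avoid the difficulty by replacing the QP with a conic program, so they do not describe the controller in [1].

*Contributions.* We keep the QP of [1] and prove the following.

*(c1)* For overvoltages, the term $2E_v$ can be replaced by an explicit $O(1/\beta)$ term (Theorem IV.2). This requires sensitivities of the correct sign and a least DER setpoint, without current limits. When lower limits are present, it also requires small measurement errors and that the two limits are not reached together. The model error need not be small, the loads may vary, and the flow need not converge.

*(c2)* For arbitrary voltage and current limits, the term disappears when a dimensionless index $\kappa$ is below one, and this threshold is sharp. For the exact QP with constant loads and exact measurements, the long-run root-mean-square violation is of second order in the Jacobian error (Theorem IV.3).

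*(c3)* The term is real in general. On a lightly loaded three-node feeder that reaches both voltage limits, the violation is a fixed fraction of $E_v$ for every gain (Proposition III.1).

*(c4)* The order $1/\beta$ in (c1) is exact, even as $t\to\infty$. This happens on uniform lines whose Jacobian error is exponentially small in their length (Proposition III.2).

Section II describes the model, Section III presents the two feeders, and Section IV gives the general bounds. Section V concludes, and the proofs are in the appendix.

*Notation.* Inequalities and minima of vectors and matrices are entry-wise. We write $z^+=\max\{z,0\}$ and $z^-=z^+-z$. The Euclidean norm is $\|\cdot\|$, the $k$th row of $A$ is $A_k$, $\mathbf e_k$ is a coordinate vector, and $j^2=-1$.

## II. Problem Formulation and Model

### A. AC OPF Formulation

The DER setpoints form a vector $u$ in $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_G$, a set of diameter $D$. Each $\mathcal C_i=\{u_i:\ell_i(u_i)\le0\}$ is a compact subset of $\mathbb R$ or $\mathbb R^2$, with $\ell_i$ convex and differentiable. The inverter model of [1] is

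$$p_i^2+q_i^2\le s_{n,i}^2,\qquad 0\le p_i\le p_{\max,i},\qquad |q_i|\le0.44\,s_{n,i}.\tag{2}$$

Let $h(u,t)\in\mathbb R^M$ collect the monitored voltage magnitudes, where time enters through the loads, and let $J=\partial h/\partial u$. The AC OPF minimizes $\phi_p(u)+\phi_v(h)$ over $u\in\mathcal C$ subject to $g(u,t)\le0$. The vector $g$ stacks the limits that are imposed among $h-\overline V\mathbf 1$, $\underline V\mathbf 1-h$, and the excess of line currents over their ampacities.

Our general theorems use only these maps. For statements about specific feeders we use the AC equations without shunts,

$$v=\mathbf 1+Z\,\overline{(s/v)},\tag{3}$$

where $s$ collects the net injections, the division is entry-wise, and the substation voltage is $1$. On a radial feeder, $Z_{ki}$ is the impedance shared by the paths from the substation to $k$ and to $i$. The *no-load model* is $|v|\approx\mathbf 1+\Re(Z\bar s)$, with sensitivities $\Re Z_{ki}$ and $\Im Z_{ki}$ to active and reactive power.

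### B. Mathematical Framework and Implementations

Let $\Gamma$ be a constant approximation of $J$, and let $E_v$ be the largest error over $\mathcal C$ of the corresponding affine voltage model. Let $A$ be the constant approximation of $\partial g/\partial u$, whose voltage blocks are $\Gamma$ and $-\Gamma$. Set $\gamma=\max_k\|A_k\|$. Given measurements $\nu$ of $h$ and $\tilde g$ of $g$, the map learned in [1] is

$$F_{\sf ln}=\arg\min_z\ \|z-d\|^2\quad\text{s.t.}\quad Az\le-\beta\tilde g,\quad u+z/\beta\in\hat{\mathcal C}(u).\tag{4}$$

Here $d=-\nabla\phi_p(u)-\Gamma^\top\nabla\phi_v(\nu)$, and $\hat{\mathcal C}(u)$ is obtained by linearizing every $\ell_i$ at $u_i$. Thus $\hat{\mathcal C}(u)\supseteq\mathcal C$, with equality when the $\ell_i$ are affine.

**Assumption 1** (*Bounded data*). The maps $g,h$ are continuously differentiable, $|\partial g_k/\partial t|\le\omega$, and $\|d\|\le L$. Every measurement error is at most $\epsilon_n$ in absolute value. □

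A *trajectory* is a locally absolutely continuous $u:[0,\infty)\to\mathcal C$ such that

$$\|\dot u/\eta-F_{\sf ln}\|\le\epsilon^{\sf NN}\tag{5}$$

at almost every time at which (4) is feasible, where $\eta>0$. This covers any network with uniform error $\epsilon^{\sf NN}$. For (2), it also covers the projection of the network output onto the tangent cone of $\mathcal C$, because that cone contains $F_{\sf ln}$. The *violation* is $m(t)=\max\{0,\max_kg_k(u(t),t)\}$.

**Problem 1.** Find conditions under which the effect of the model error on $\sup_t m(t)$ vanishes as $\beta\to\infty$, determine its rate, and decide whether it can persist on a power network. □

### C. Motivations and Rationale

△ *Why a large gain might help.* Let $E_J$ bound $\|\partial g_k/\partial u-A_k\|$ for all $k$. Without other errors, $\dot g_k\le\eta(-\beta g_k+E_J\|F_{\sf ln}\|)$, which suggests a violation of order $1/\beta$.

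△ *Why it might not.* Once a limit is violated, (4) demands a correction proportional to $\beta$. The error made in that correction is also proportional to $\beta$, so the gain cancels. The outcome depends on whether a correction removes more violation than it creates.

## III. Results in Two Distribution Feeders

In this section the plant is (3), $\Gamma$ is its no-load model with the true impedances, the loads are constant, $\epsilon_n=0$, and $\phi_v=0$. There are no current limits.

### A. A Violation That No Gain Removes

Consider the line $0$–$1$–$2$ with impedances $e^{j\pi/4}$ and $e^{j(\pi/4-4\delta)}$. Both nodes are monitored, with limits $1\pm\delta$. Node 1 injects $3\delta e^{j\pi/4}$. Node 2 hosts a load and one DER with cost $\phi_p=-p$. Its net injection is

$$s_2=\delta e^{j\pi/4}\big((x-2)-j(y-2)\big),\qquad |x|+|y|\le2.\tag{6}$$

In the $(p,q)$ plane, $\mathcal C$ is a square with sides parallel to the axes.

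**Proposition III.1** (*Gain-independent violation*). For all sufficiently small $\delta>0$:

(i) The QP (4) is strictly feasible throughout $\mathcal C$, $J=(1+O(\delta))\Gamma$ entry-wise, and $E_v\le46\delta^2$.

(ii) There is a feasible $u(0)$ such that, for every $\beta,\eta>0$ and every $\epsilon^{\sf NN}<\min\{\beta\delta,1/\sqrt2\}$, each trajectory from $u(0)$ satisfies $\sup_tm(t)\ge\delta^2/4$. △

The feasible set of this feeder is disconnected. The linear model does not see the gap, and the controller crosses it at every gain. Hence $2E_v$ in (1) cannot in general be replaced by $o(E_v)$ plus a term that vanishes as $\beta\to\infty$. We make no claim about the constant $2$.

### B. Violations That Never Stop

Let $M$ be odd, and let $\tau>0$ satisfy

$$M2^{-M}\le\tau^2\le\min\{1/100,\ 1/(20M)\}.\tag{7}$$

Consider the line with nodes $0,\dots,3M$ and identical impedances $e^{j\alpha}$. All injections are real multiples of $e^{j\alpha}$. For $k=1,\dots,M$, node $3k-2$ is monitored and a DER at node $3k$ injects $u_ke^{j\alpha}$, with $u\in\mathcal C=[0,2\rho]^M$. Let $\overline V=1/(1-\tau)$ and $\underline V<1$.

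Choose the uncontrolled injections so that, at the center $u^\circ$ of $\mathcal C$, the voltage is $\overline V$ at nodes $1,\dots,3M-1$ and $1$ at node $3M$. The cost is $\phi_p(u)=\frac12\|u-u^\circ-\Gamma^\top\mathbf 1\|^2$.

**Proposition III.2** (*Recurrent violation*). At $u^\circ$, $J=(1+O(\tau+M\tau^2))\Gamma$ entry-wise. For sufficiently small $\rho$, there are $c,C>0$ such that the following holds for all $\beta\ge1$ and $\eta>0$. The point $u^\circ$ is the only equilibrium of $\dot u=\eta F_{\sf ln}$, it is unstable, and for almost every $u(0)\in\mathcal C$,

$$c/\beta\le\limsup_{t\to\infty}m(t)\le C/\beta.$$

△

For odd $M\ge13$ one can take $\tau=\sqrt M\,2^{-M/2}$, which makes the Jacobian error exponentially small. Another admissible choice is $M=13$, $\tau=1/21$. It gives a line of 39 identical segments with the usual limit $\overline V=1.05$ p.u.

## IV. Theoretical Analysis

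Proposition III.2 shows that a feasibility guarantee for general feeders cannot rely on convergence. We use the signs of the sensitivities instead.

**Assumption 2** (*Signs of the sensitivities*). $\Gamma\ge0$, and $a\Gamma\le J(u,t)\le b\Gamma$ for all $u\in\mathcal C$ and $t\ge0$, where $0<a\le b$. □

**Assumption 3** (*Least setpoint*). There is $\underline u\in\mathcal C$ such that $\underline u\le w$ for all $w\in\hat{\mathcal C}(u)$ and $u\in\mathcal C$. □

Assumption 3 holds for boxes, and for (2) with $\underline u_i=(0,-0.44s_{n,i})$. Assumption 2 places no bound on $b/a$. If the entries of $J$ lie between two positive constants, every positive matrix $\Gamma$ qualifies. The next lemma verifies the assumption with constants that do not depend on the size of the feeder; see [11], [12] for other results on voltage monotonicity.

**Lemma IV.1** (*Radial feeders*). Consider a radial feeder with impedance angles in $[\alpha_0,\pi/2-\alpha_0]$, $\alpha_0>0$, and let $\Gamma$ be its no-load model. At a solution of (3), suppose that any two voltage phases differ by at most $\bar\theta$, and that

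$$\chi:=\max_k\sum_l|Z_{kl}|\,|s_l|/|v_l|^2<1/2.$$

Then every entry of $J$ associated with a DER at node $i$ lies between $(1-\varrho)/|v_i|$ and $(1+\varrho)/|v_i|$ times the same entry of $\Gamma$, where

$$\varrho=\frac{1}{\sin\alpha_0}\Big(\bar\theta+\frac{2\chi}{1-2\chi}\Big).$$

□

For example, suppose the R/X ratios lie in $[1/2,2]$, and that $\chi\le0.07$, $\bar\theta\le3^\circ$, and $|v_i|\in[0.9,1.1]$ throughout $\mathcal C$. Then one can take $a=0.47$ and $b=1.65$. We now state the main result.

**Theorem IV.2** (*Overvoltage without a linearization floor*). Let Assumptions 1–3 hold, with no current limits. Define

$$K=\frac{(b-a)\gamma L+b\gamma\,\epsilon^{\sf NN}+\omega/\eta}{a},\qquad \overline V_\beta=\overline V+\epsilon_n+\frac K\beta .$$

(i) Suppose only upper voltage limits are imposed. Every trajectory along which (4) is feasible satisfies, for all $k$ and $t$,

$$h_k(u(t),t)-\overline V_\beta\le e^{-a\eta\beta t}\big(h_k(u(0),0)-\overline V_\beta\big).\tag{8}$$

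The QP is always feasible if $b\le1$ and $h(\underline u,t)\le(\overline V-\epsilon_n)\mathbf 1$.

(ii) Suppose both voltage limits are imposed and, for some $\sigma>0$, all $u\in\mathcal C$, and all $t$,

$$\max_kh_k(\underline u,t)\le\overline V-\sigma-\epsilon_n,\tag{9a}$$

$$\max_kh_k(u,t)\ge\overline V\ \Longrightarrow\ \min_kh_k(u,t)\ge\underline V+\sigma+\epsilon_n.\tag{9b}$$

Let $\vartheta=b(2\epsilon_n+K/\beta)/\sigma$, and assume

$$\vartheta<1,\qquad \gamma(L/\beta+\vartheta D)<\sigma.\tag{10}$$

Then every trajectory that starts with $h\le\overline V_\beta\mathbf 1$ satisfies this inequality at all times. △

The condition $b\le1$ can be arranged by scaling $\Gamma$, and (10) holds for large $\beta$ and small $\epsilon_n$. For an exact model and constant loads, $K=\gamma\epsilon^{\sf NN}$, in agreement with (1). The theorem has a mirror image for undervoltages when a greatest setpoint exists, as it does for boxes.

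For large $\beta$, the feeder of Proposition III.1 satisfies every hypothesis of (ii) except (9b). That hypothesis therefore cannot be dropped. The next result covers simultaneous limits, currents, and DERs without a least setpoint, at the price of a condition on the size of the error.

**Assumption 4** (*Margin of the QP*). There is $\sigma>0$ such that, for every $u\in\mathcal C$, every time, and every admissible measurement, some $w\in\mathcal C$ satisfies $\tilde g+A(w-u)\le-\sigma\mathbf 1$. □

This is a uniform version of the constraint qualification imposed on the QP in [1].

**Theorem IV.3** (*General limits*). Let Assumptions 1 and 4 hold, let $m(0)=0$, and define $\kappa=E_JD/\sigma$.

(i) If $\kappa<1$, then for all $t$,

$$m(t)\le\frac{1+\kappa}{1-\kappa}\,\epsilon_n+\frac{E_JL+(\gamma+E_J)\epsilon^{\sf NN}+\omega/\eta}{(1-\kappa)\beta}.$$

(ii) If, in addition, $\epsilon_n=\epsilon^{\sf NN}=\omega=0$ and $\phi_v=0$, then

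$$\limsup_{T\to\infty}\Big(\frac1T\int_0^Tm^2\,dt\Big)^{1/2}\le\frac{E_J^2DL}{(1-\kappa)\sigma\beta}.$$

(iii) For every $\kappa>1$ there is a smooth scalar problem with that index, and with $\epsilon_n=\epsilon^{\sf NN}=\omega=0$, whose peak violation is positive and independent of $\beta$ and $\eta$. △

Neither theorem assumes a convex cost or linearly independent active constraints.

**Remark IV.4** (*Constraint tightening*). Suppose the network is trained with upper limit $\overline V-\epsilon_n-K/\beta$, and the hypotheses of Theorem IV.2 hold for that limit. Then the true constraint $h\le\overline V\mathbf 1$ is forward invariant. With exact measurements, the margin given up tends to zero as $\beta\to\infty$, provided $\epsilon^{\sf NN}/\beta\to0$. □

**Remark IV.5** (*Sampled implementation*). For affine $\ell_i$, Theorem IV.2(i) also holds at the sampling instants of $u\leftarrow\mathrm{proj}_{\mathcal C}(u+\eta\Delta t\,\mathcal F^{\sf NN})$, where $\mathcal F^{\sf NN}$ is the network. It requires $\eta\beta\Delta t\le\min\{1,1/a\}$, and the decay factor is $1-a\eta\beta\Delta t$ per step. At a fixed sampling period, a large $\beta$ thus requires a small $\eta$. With $\eta\beta$ fixed, the model error is traded for slower cost descent, while voltage recovery keeps its rate. □

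## V. Conclusions

The linearization error imposes no floor on overvoltages when the sensitivities have the correct signs, a least setpoint clears the overvoltage, and no opposing limit is reached at the same time. For general limits the floor disappears when $\kappa<1$. When opposing limits meet, a floor of order $E_v$ can occur on three nodes. The remaining $1/\beta$ violation can recur indefinitely, even with exact impedance data. Our conditions are sufficient, and the examples show that (9b) and the threshold on $\kappa$ cannot simply be removed. A necessary and sufficient test for an individual feeder remains open.

## Appendix

Throughout, $z$ denotes the solution of the QP under discussion. Since $z$ is the projection of $d$ onto a closed convex set, every feasible $\tilde z$ satisfies

$$(z-d)^\top(\tilde z-z)\ge0,\qquad \|z\|\le L+\|\tilde z\|.\tag{11}$$

The second inequality holds because the projection is nonexpansive and the projection of $0$ has norm at most $\|\tilde z\|$.

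### A. Proof of Lemma IV.1

Subtrees attached separately to the substation decouple, so assume there is only one. Then all $Z_{ki}\ne0$. The modulus of a path impedance increases with the path. The path shared by $k,i$ contains the shorter of those shared by $k,l$ and by $l,i$. Hence

$$|Z_{kl}||Z_{li}|\le|Z_{ki}|\,(|Z_{kl}|+|Z_{li}|).\tag{12}$$

Perturb $s_i$ in the direction $\varsigma\in\{1,j\}$. By (3), the derivative $v'$ satisfies

$$v'_k=Z_{ki}\,\bar\varsigma/\bar v_i-\sum_lZ_{kl}\,(\bar s_l/\bar v_l^2)\,\overline{v'_l}.$$

By (12), the sum defines a real-linear operator of norm at most $2\chi$ in the norm $\max_k|v'_k|/|Z_{ki}|$. The Neumann series gives $v'_k=(Z_{ki}\bar\varsigma/\bar v_i)(1+\zeta_k)$ with $|\zeta_k|\le2\chi/(1-2\chi)$. The derivative of $|v_k|$ is therefore

$$|v_i|^{-1}\,\Re\big(Z_{ki}\bar\varsigma\,e^{j(\arg v_i-\arg v_k)}(1+\zeta_k)\big).$$

The product of the last two factors differs from $1$ by at most $\varrho\sin\alpha_0$. The claim follows from $\Re(Z_{ki}\bar\varsigma)\ge|Z_{ki}|\sin\alpha_0$. △

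### B. Proof of Theorem IV.2 and Remark IV.5

*Step 1: Closure under minima.* A convex planar set with a least element is closed under minima. To see this, translate that element to $0$, and take points $(p_1,q_1)$, $(p_2,q_2)$ with $p_1<p_2$ and $q_1>q_2$. Their minimum $(p_1,q_2)$ lies between $(p_1/p_2)(p_2,q_2)$ and $(p_1,q_1)$, both of which belong to the set. By Assumption 3, the product $\hat{\mathcal C}(u)$ is closed under minima.

*Step 2: The upward motion is bounded independently of $\beta$.* We use truncation, as is customary for obstacle problems [13]. Consider the QP with upper limits only. The vector $\tilde z=\min\{z,0\}$ satisfies the voltage constraints because $\Gamma\ge0$. It satisfies the DER constraints by Step 1. Then (11) gives $\|z^+\|^2\le d^\top z^+$, so $\|z^+\|\le L$.

*Step 3: Proof of (i).* Assumption 2 and Step 2 give

$$\begin{aligned}J_kz&\le b\Gamma_kz^+-a\Gamma_kz^-=a\Gamma_kz+(b-a)\Gamma_kz^+\\&\le-a\beta(h_k-\overline V-\epsilon_n)+(b-a)\gamma L.\end{aligned}\tag{13}$$

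Since $\|J_k\|\le b\gamma$, (5) yields, almost everywhere,

$$\tfrac{d}{dt}h_k\le\eta J_kz+\eta b\gamma\epsilon^{\sf NN}+\omega\le-a\eta\beta(h_k-\overline V_\beta).\tag{14}$$

Integration proves (8). If $b\le1$ and $h(\underline u,t)\le(\overline V-\epsilon_n)\mathbf 1$, then

$$\Gamma(u-\underline u)\ge h(u,t)-h(\underline u,t)\ge\nu-\overline V\mathbf 1,$$

so $\beta(\underline u-u)$ is feasible.

*Step 4: Proof of (ii).* Choose $\vartheta'>\vartheta$ that still satisfies (10). Consider a time at which

$$\overline V\le\max_kh_k\le\overline V-\epsilon_n+\vartheta'\sigma/b.\tag{15}$$

The upper end of this interval exceeds $\overline V_\beta$. Let $\tilde z=\beta\vartheta'(\underline u-u)\le0$. It satisfies the DER constraints and every upper constraint with $\nu_k\le\overline V$.

If $\nu_k>\overline V$, then (9a) gives $b\Gamma_k(u-\underline u)\ge h_k(u,t)-h_k(\underline u,t)\ge\sigma$. By (15),

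$$\Gamma_k\tilde z\le-\beta\vartheta'\sigma/b\le-\beta(\nu_k-\overline V).$$

Thus the QP with upper limits only is feasible. By (10) and (11), its solution satisfies $|\Gamma_kz|\le\gamma(L+\beta\vartheta'D)<\beta\sigma$. By (9b), $\nu_k-\underline V\ge\sigma$ for all $k$. This solution therefore satisfies the lower constraints too, and it solves the full QP.

Consequently (14) holds almost everywhere in the range (15). By continuity, $\max_kh_k$ cannot rise above $\overline V_\beta$.

*Step 5: Sampling.* Under the conditions of Remark IV.5, $u+\eta\Delta t\,z\in\mathcal C$. The projected update therefore equals $u+\eta\Delta t(z+e)$ with $\|e\|\le\epsilon^{\sf NN}$. The average of $J$ over this step obeys Assumption 2, so (13) applies to it. The new value of $h_k-\overline V_\beta$ is then at most $1-a\eta\beta\Delta t$ times the old one. △

### C. Proof of Theorem IV.3

*(i)* Let $\tilde m=\max\{0,\max_k\tilde g_k\}\le m+\epsilon_n$, and take $w$ from Assumption 4. As in Robinson's error bound [14], the vector

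$$\tilde z=\beta\frac{\tilde m}{\tilde m+\sigma}(w-u)$$

is feasible, because $\tilde g_k+A_k\tilde z/\beta\le\sigma(\tilde g_k-\tilde m)/(\tilde m+\sigma)\le0$. Hence (11) gives

$$\|z\|\le L+\beta\tilde mD/\sigma,\qquad\|z\|^2-d^\top z\le(\|z\|+L)\,\beta\tilde mD/\sigma.\tag{16}$$

At almost every time with $m>0$, differentiating a maximizing constraint gives

$$\dot m\le\eta\big(-\beta(m-\epsilon_n)+E_J\|z\|+(\gamma+E_J)\epsilon^{\sf NN}\big)+\omega.\tag{17}$$

By (16), $E_J\|z\|\le E_JL+\kappa\beta(m+\epsilon_n)$. Thus $\dot m<0$ whenever $m$ exceeds the claimed bound.

*(ii)* Let $m_T$ and $z_T$ be the root-mean-square values of $m$ and $\|z\|$ on $[0,T]$. Multiply (17) by $m$ and integrate. The Cauchy–Schwarz inequality gives $\beta m_T\le E_Jz_T$. Since $\frac{d}{dt}\phi_p=-\eta d^\top z$, averaging the second inequality in (16) gives

$$z_T^2\le\frac{LD}{\eta T}+\kappa(z_T+L)z_T.$$

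Hence $\limsup z_T\le\kappa L/(1-\kappa)$, which proves the claim.

*(iii)* Choose $E\in(1,\kappa)$ and $\sigma=E/\kappa<1$. Let $\mathcal C=[0,1]$, $A=1$, $\phi_p(u)=u$, and

$$g(u)=u-1+(1-\sigma)\tanh\frac{E(1-u)}{1-\sigma}.$$

Then $E_J=E$, and Assumption 4 holds with $w=0$. Also $g(1)=0$ and $g'(1)=1-E<0$, so $\max_{\mathcal C}g>0$. The QP projects $-1$ onto an interval with left endpoint $-\beta u$, so $z\le-\min\{1,\beta u\}$. The trajectory from $u=1$ therefore visits all of $(0,1]$, and its peak violation is $\max_{\mathcal C}g$. △

### D. Proof of Proposition III.1

Put $X=x-2$ and $Y=y-2$. For small $\delta$, (3) has a smooth solution near $\mathbf 1$. Two iterations of (3) give, uniformly on $\mathcal C$,

$$\begin{aligned}h_1&=1+\delta(3+X)-\delta^2(9+6X+2X^2+\tfrac32Y^2)+O(\delta^3),\\h_2&=1+\delta(3+2X)+4\delta^2Y-\delta^2(9+9X+4X^2+2Y^2)+O(\delta^3).\end{aligned}$$

The no-load model omits the two quadratics in parentheses. Both are positive and convex, with maxima $29$ and $45$ at vertices of $\mathcal C$. Hence $E_v\le46\delta^2$ for small $\delta$. The entries of $\Gamma$ are bounded away from zero and $J-\Gamma=O(\delta)$, which gives the relative estimate.

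Let $g_1=h_1-1-\delta$, $g_2=1-\delta-h_2$, and $H=(1+\cos4\delta)g_1+g_2$. Then

$$g_1=\delta x+O(\delta^2),\quad g_2=-2\delta x+O(\delta^2),\quad H=\delta^2(1-3x-y^2)+O(\delta^3).\tag{18}$$

Let $(x',y')$ be the coordinates of a candidate $u+z/\beta$. The corresponding QP constraints are $\hat g_1,\hat g_2\le0$, where

$$\hat g_1=g_1+\delta(x'-x),\qquad(1+\cos4\delta)\hat g_1+\hat g_2=H-\delta\sin(4\delta)(y'-y).$$

Since $\hat g_1=\delta x'+O(\delta^2)$ and $\hat g_2=-2\delta x'+O(\delta^2)$, they force $x'=O(\delta)$. The other two voltage constraints then have slack $2\delta+O(\delta^2)$.

*Strict feasibility.* Take $y'=31/16$, and choose $x'=O(\delta)$ with $\hat g_1=-\delta^3$. This point is interior to $\mathcal C$. Using $-3x\le6-3|y|$,

$$\hat g_2\le\delta^2\big(-\tfrac34+|y|-y^2\big)+O(\delta^3)\le-\tfrac12\delta^2+O(\delta^3)<0.$$

*A feasible initial point.* Take $y=-3/2$ and choose $x=O(\delta)$ with $g_1=0$. By (18), $g_2=-\frac54\delta^2+O(\delta^3)$, so all limits hold.

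*Crossing.* The coordinates $\delta x,\delta y$ are orthonormal in the $(p,q)$ plane, and $d$ has component $1/\sqrt2$ along the second. If a feasible candidate has $y'<1$, a small increase of $y'$ keeps it feasible. Indeed, $\hat g_1$ is unchanged, $\hat g_2$ decreases, and the point stays in $\mathcal C$ because $x'=O(\delta)$. Optimality therefore requires

$$y'\ge\min\{1,\ y+1/(\sqrt2\beta\delta)\}.$$

While $y\le0$, it follows that $\delta\dot y\ge\eta(\min\{\beta\delta,1/\sqrt2\}-\epsilon^{\sf NN})>0$. The trajectory reaches $y=0$ in finite time.

At that time, either $m>\delta^2$, or (18) forces $x=O(\delta)$. In the second case $3m\ge H=\delta^2+O(\delta^3)$. In both cases $m\ge\delta^2/4$ for small $\delta$. △

### E. Proof of Proposition III.2

*Step 1: The Jacobian.* Set $r=3M-1$, $i_k=3k-2$, and $r_l=\min\{3l,r\}$, so that $\Gamma_{kl}=\min\{i_k,r_l\}$. Let $\theta=1/(1-2\tau)$ and $\mu=2\tau^2\theta$. By (7), $\mu r\le3/8$.

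Writing $s_i=P_ie^{j\alpha}$, the real solutions of (3) satisfy $P_i=v_i\sum_{l\sim i}(v_i-v_l)$. The Jacobian of this map is $\mathrm{diag}(v)$ times the sum of the grounded path Laplacian and $\mathrm{diag}(P_i/v_i^2)$. At $u^\circ$, the last diagonal equals $\tau$ at nodes $1$ and $r$, equals $-\tau/(1-\tau)$ at node $3M$, and vanishes elsewhere.

Eliminate node $3M$, whose pivot $(1-2\tau)/(1-\tau)$ is positive. This leaves

$$T=\mathcal L+\tau\mathbf e_1\mathbf e_1^\top-\mu\mathbf e_r\mathbf e_r^\top,\qquad(\mathcal L^{-1})_{il}=\min\{i,l\}.$$

A unit increase of $u_l$ produces the right-hand side $\theta_l\mathbf e_{r_l}/\overline V$, where $\theta_M=\theta$ and $\theta_l=1$ otherwise. Since $\mu r<1$, $T$ is positive definite. The profile is thus the high-voltage solution [11, Thm. IV.2], and it depends smoothly on $u$. Direct substitution verifies

$$(T^{-1})_{il}=\frac{\pi(\min\{i,l\})\,\psi(\max\{i,l\})}{W},\qquad \overline VJ_{kl}=\theta_l(T^{-1})_{i_kr_l},\tag{19}$$

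where

$$\pi(i)=1+(1+\tau)(i-1),\quad\psi(i)=1-\mu(r-i),\quad W=1+\tau-\mu\pi(r)>0.$$

Consequently

$$\frac{(1-\tau)(1-\mu r)}{1+\tau}\le\frac{J_{kl}}{\Gamma_{kl}}\le\frac{\theta(1-\tau)}{1-\mu r}.$$

This proves the relative estimate. For small $\rho$, it also gives $0.5\,\Gamma\le J\le1.9\,\Gamma$ on $\mathcal C$.

For small $\rho$ the lower limits never bind, so write $g=h-\overline V\mathbf 1$. Then $g(u)=\bar J(u-u^\circ)$, where $\bar J$ is the average of $J$ over the segment from $u^\circ$ to $u$. With $w=u^\circ-\rho\mathbf 1$,

$$g(u)+\Gamma(w-u)=(\bar J-\Gamma)(u-u^\circ)-\rho\Gamma\mathbf 1\le-0.1\rho\,\Gamma\mathbf 1.$$

Thus Assumption 4 holds and (16) is available. Theorem IV.2(i) gives the upper bound $C/\beta$.

*Step 2: A negative trace.* For a vector $\zeta$, let $S_k=\sum_{l\ge k}\zeta_l$. Then

$$(\Gamma\zeta)_1=S_1,\qquad(\Gamma\zeta)_{k+1}-(\Gamma\zeta)_k=2S_k+S_{k+1}.$$

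So $\Gamma$ is invertible, and $\zeta=\Gamma^{-1}\mathbf 1$ has $S_k=(-2)^{k-1}$. In particular $\sum_l\zeta_l=1$ and $\zeta_M=2^{M-1}$. The last row of $\Gamma\zeta=\mathbf 1$ gives $\sum_lr_l\zeta_l=1+\zeta_M$. Therefore

$$\sum_l\theta_l\zeta_l\psi(r_l)=\psi(1)+(\mu+\theta-1)\zeta_M=\psi(1)+2^M\tau\theta(1+\tau).$$

Restrict the identity $T^{-1}=\mathcal L^{-1}-\mathcal L^{-1}(T-\mathcal L)T^{-1}$ to the rows $i_k$ and columns $r_l$. On these rows, $\mathcal L^{-1}\mathbf e_1=\mathbf 1$ and $\mathcal L^{-1}\mathbf e_r=\Gamma\mathbf e_M$. Hence, at $u^\circ$,

$$\begin{aligned}\overline V\,\mathrm{tr}(\Gamma^{-1}J)&=M-1+\theta+\frac{\theta\mu\pi(r)}W-\frac\tau W\sum_l\theta_l\zeta_l\psi(r_l)\\&=M-1+\frac{\theta(1+\tau)(1-2^M\tau^2)-\tau\psi(1)}W<0.\end{aligned}\tag{20}$$

The inequality uses $2^M\tau^2\ge M$, $W\le\theta(1+\tau)$, and $\psi(1)>0$.

*Step 3: No other equilibrium.* We use the classical description of the minors of a matrix $\pi(\min\{i,l\})\psi(\max\{i,l\})$ with $\pi,\psi>0$ and $\pi/\psi$ strictly increasing [15, Ch. II]. The minor with increasing rows $(i'_k)$ and columns $(l'_k)$ is positive if $\max\{i'_k,l'_k\}<\min\{i'_{k+1},l'_{k+1}\}$ for all $k$, and is zero otherwise.

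This applies to $\mathcal L^{-1}$. It also applies to (19), because $\pi(i+1)\psi(i)-\pi(i)\psi(i+1)=W$. So every minor of $\Gamma$ is nonnegative, and whenever it is positive, so is the same minor of $J(u^\circ)$. For small $\rho$, the same is true of $\bar J$.

By the Cauchy–Binet formula, $Q=\bar J\Lambda\Gamma^\top$ has positive principal minors for every positive diagonal $\Lambda$. Such a matrix satisfies $\max_k\xi_k(Q\xi)_k>0$ for all $\xi\ne0$ [16].

An equilibrium has $g\le0$ and a multiplier $\lambda\ge0$ with $\lambda_kg_k=0$, such that

$$u=\mathrm{proj}_{\mathcal C}(u^\circ+\Gamma^\top\xi),\qquad\xi=\mathbf 1-\lambda.$$

Since $u^\circ$ is the center of the box, $u-u^\circ=\Lambda\Gamma^\top\xi$ for some positive diagonal $\Lambda$. Then $g=Q\xi$ and $\xi_kg_k=g_k\le0$ for all $k$. Hence $\xi=0$ and $u=u^\circ$. Conversely, $u^\circ$ is an equilibrium with $\lambda=\mathbf 1$.

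*Step 4: Slow motion occurs only near $u^\circ$.* Given a neighborhood $\mathcal U$ of $u^\circ$, there is $c_1>0$ such that, for all $\beta\ge1$,

$$\|z\|\le c_1\ \Longrightarrow\ u\in\mathcal U\ \text{ and }\ z=-\beta\Gamma^{-1}g(u).\tag{21}$$

To prove this, take any sequence of points and gains $\beta\ge1$ with $z\to0$. Pass to a subsequence along which $u$ converges and the set of tight QP constraints is fixed. The limit is feasible, and those constraints are active there. Their normals generate a closed cone that contains $d-z$, and hence contains the limiting $d$. The limit is thus an equilibrium, so it equals $u^\circ$.

Eventually the box constraints are slack, and the multipliers $\Gamma^{-\top}(d-z)$ tend to $\mathbf 1$. All upper constraints are then tight, which proves (21).

By (20), the linearization of $-\Gamma^{-1}g$ at $u^\circ$ has an eigenvalue with positive real part. So $u^\circ$ is unstable. For small $\mathcal U$, the orbits of this field that remain in $\mathcal U$ lie on a center-stable manifold of positive codimension [17, Thm. III.7].

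For each $\beta$, $F_{\sf ln}$ is Lipschitz on $\mathcal C$, since the QP solution is continuous and piecewise affine in its data. The flow maps therefore have Lipschitz inverses on their images, and preimages of null sets are null. It follows that almost every trajectory has $\|z\|>c_1$ at arbitrarily late times.

*Step 5: The lower bound.* The constants below do not depend on $\beta$, $\eta$, or $\varepsilon$. Take a trajectory as in Step 4, and suppose that eventually $\beta m\le\varepsilon\le1$. By (16),

$$\tfrac d{dt}\phi_p\le-\eta(\|z\|^2-C_1\varepsilon).$$

Let $c_0=\sqrt{2C_1\varepsilon}$, with $\varepsilon$ small enough that $c_0<c_1/2$. Whenever $\|z\|\ge c_0$, the cost decreases at rate at least $\eta\|z\|^2/2$. Since the cost is bounded, the trajectory has $\|z\|\le c_0$ at arbitrarily late times. Hence there is a late interval on which $\|z\|$ starts at $c_0$, stays at least $c_0$, reaches $c_1$, and ends at $c_0$.

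By (21), $\|\dot z\|\le C_2\eta\beta$ while $\|z\|\le c_1$. Passing from $c_1/2$ to $c_1$ therefore takes time at least $c_1/(2C_2\eta\beta)$. The cost falls by at least $c_2/\beta$ on this interval, for some $c_2>0$.

At both endpoints, (21) and the invertibility of $J(u^\circ)$ give $\|u-u^\circ\|\le C_3c_0/\beta$. The two costs thus differ by at most $2LC_3c_0/\beta$. This is a contradiction for a sufficiently small $\varepsilon>0$. Hence $\limsup_{t\to\infty}m(t)\ge\varepsilon/\beta$ for that $\varepsilon$. △
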